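# Interpolation for Symbolic Automatic Relations with Equational Invariants and Its Applications to Register Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automatic relations (SARs) can describe models of Horn clauses over lists, provided that both a predicate and its negation have existential definitions. We show how to extract such predicates from integer invariants. Consider two existential SAR formulas over linear integer arithmetic whose quantified lists are at most a constant longer than their arguments. Suppose that their disjointness has an inductive invariant that relates the two sides only by a Boolean combination of equations and congruences. Then one can compute an interpolant that is existentially definable together with its negation. This fails if inequalities between the two sides are allowed. As an application, we prove two conjectures of Colcombet for register automata with guessing over equality data: disjoint nondeterministic automata have an unambiguous separator, and unambiguous automata are closed under complement. The constructions are effective, but we obtain no useful bound on their size.

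## 1 Introduction

A solver for constrained Horn clauses (CHCs) needs a language in which to write models. For lists, Shimoda, Kobayashi, Sakayori and Sato [17] proposed *symbolic automatic relations*. A candidate model can be checked by a reduction to CHCs over integers if its predicates are $\Delta_1^{sar}$, that is, if each predicate and its negation have existential SAR definitions. Their work leaves the generation of candidates open, and their tool asks the user to supply the negations.

A standard source of candidates is Craig interpolation [13,15]. Given disjoint predicates $A$ and $B$, one seeks a solution of

$$\theta(\tilde X)\Leftarrow A(\tilde X),\qquad \bot\Leftarrow\theta(\tilde X)\wedge B(\tilde X).$$

Taking $\theta=A$ does not work, because the negation of $A$ may have no existential definition. An integer CHC solver, however, can supply a proof of disjointness, in the form of an invariant that relates the states of the two automata. We ask whether this invariant can be turned into a $\Delta_1^{sar}$ interpolant.

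When list elements are only compared for equality, the question meets a long-standing problem. The automata are then register automata with guessing [10]. Colcombet conjectured that two disjoint languages of such automata can be separated by an unambiguous one [5]; see also [12]. Closure of unambiguous register automata under complement was stated without proof in [6, Theorem 12] and has since been treated as a conjecture [3]. To our knowledge, neither statement has a published proof.

Our contributions are as follows. Items (i) and (iii) concern formulas over linear integer arithmetic whose quantified lists are at most a constant longer than their arguments.

1. (i) A $\Delta_1^{sar}$ interpolant can be computed from any *equational* invariant. Such an invariant may use arbitrary linear arithmetic within each side, but compares the two sides only by equations and congruences (Theorem 1).
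2. (ii) With inequalities between the sides, a $\Delta_1^{sar}$ interpolant over linear arithmetic need not exist (Theorem 2).
3. (iii) The negation of a predicate can be computed from an equational proof that its automaton is unambiguous (Theorem 3).
4. (iv) Both conjectures of Colcombet hold over equality data (Theorem 4).

Section 2 fixes notation, and Section 3 states the main theorem. Section 4 gives the counterexample for inequalities. Section 5, which is independent of Section 4, constructs the interpolants. Section 6 gives the applications, Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

**Words.** A word $a_1\cdots a_n$ has *cuts* $0,\dots,n$. The *interval* $[i,j]$ consists of the cuts $i,\dots,j$ and the letters between them. The *convolution* of several integer lists is the word whose $i$-th letter is the tuple of their $i$-th elements, with shorter lists padded at the end.

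**Theories.** We use two theories over $\mathbb Z$: linear integer arithmetic (LIA), and the theory EQ of equality with the constant $0$. *Definable* means first-order definable in the theory at hand, with finite sets handled by case distinction. Both theories have effective quantifier elimination, with congruences in the case of LIA.

In LIA, one can definably choose an element from each nonempty member of a definable family of sets. In EQ, the definable sets are those invariant under all permutations of $\mathbb Z$ that fix $0$. There are finitely many of each arity.

**SARs** [17]. A SAR $R_M$ is given by a finite automaton $M$ that reads a convolution. Its transitions are guarded by formulas on the current letter and on integer parameters. Our guards are always in LIA.

A $\Sigma_1^{sar}$-formula has the form $\exists\tilde x\,\exists\tilde Y.\,R_M(\tilde T,\tilde t)$, where the terms may use $\mathit{nil}$, $\mathit{cons}$, $\mathit{head}$ and $\mathit{tail}$. A relation is $\Delta_1^{sar}$ if it and its complement are defined by such formulas. We treat free integer variables as one-element lists. A formula is *length-bounded* if $\tilde Y$ ranges only over lists that are at most a constant longer than the longest free list.

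## 3 Scanners and Equational Invariants

### 3.1 Scanners

It is convenient to regard the quantified lists as the run of a machine.

**Definition 1 (Scanner).** A *scanner* has letters in $\Lambda\times\mathbb Z^k$ and states in $K\times\mathbb Z^d$, where $\Lambda$ and $K$ are finite. It is given by definable relations $\mathit{Init}(s)$, $\mathit{Step}(s,a,s')$ and $\mathit{Fin}(s)$. A *path* on an interval is a sequence of states, one per cut, that respects $\mathit{Step}$. An *accepting run* is a path on the whole word from an initial to a final state. We write $L(A)$ for the language of $A$. A scanner is *unambiguous* if each word has at most one accepting run.

When a scanner reads a convolution, $\Lambda$ records which components are padded.

**Lemma 1.**
1. Every relation accepted by an LIA scanner is defined by a length-bounded $\Sigma_1^{sar}$-formula.
2. Every $\Sigma_1^{sar}$ relation is accepted by an LIA scanner if $\mathit{Fin}$ may be an arbitrary set. For a length-bounded formula, $\mathit{Fin}$ is effectively definable.

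*Proof.* (1) Store the run in lists $\tilde Y$. An automaton reading $\tilde X$, $\tilde Y$ and $\mathit{tail}(\tilde Y)$ sees each letter together with the states before and after it.

(2) The $i$-th letter read by $M$ depends on $\tilde x$, on boundedly many initial elements of the lists, and on their elements within a constant distance of position $i$. The scanner keeps these values and the state of $M$. It guesses elements of free lists that lie ahead and checks them on arrival. A state is final if $M$ can complete its run after the free lists have ended. For a length-bounded formula, this takes boundedly many further steps. ∎

### 3.2 Equational Invariants

For scanners $A$ and $B$, the reduction of [17] turns disjointness into the following integer CHCs:

$$\begin{aligned}
I(s,t)&\Leftarrow \mathit{Init}_A(s)\wedge \mathit{Init}_B(t),\\
I(s',t')&\Leftarrow I(s,t)\wedge \mathit{Step}_A(s,a,s')\wedge \mathit{Step}_B(t,a,t'),\\
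\bot&\Leftarrow I(s,t)\wedge \mathit{Fin}_A(s)\wedge \mathit{Fin}_B(t).
\end{aligned}$$

A model $I$ is an *invariant*. A relation satisfying the second clause is *preserved*.

**Definition 2.** A relation $I(s,t)$ is *equational* if it is given as a Boolean combination of formulas in $s$ alone, formulas in $t$ alone, and equations $f(s)=g(t)$ between definable functions.

Linear equations and congruences are equational, and so is every relation definable in EQ.

*Example 1.* Consider a scanner that guesses an integer $u$, maintains the sum $\sigma$ of the elements read, and records in a bit $b$ whether $u$ has occurred. Let $A$ accept if $\sigma=u\wedge b$, and let $B$ accept if $\sigma=u\wedge\neg b$. They say that the sum of a list does, or does not, occur in it. An equational invariant is $\sigma_A=\sigma_B\wedge(u_A=u_B\Rightarrow b_A=b_B)$.

**Theorem 1 (Interpolation).** Let $A$ and $B$ be scanners over LIA, or over EQ, with a given equational invariant. One can compute unambiguous scanners $S$ and $\bar S$ over the same theory that accept complementary languages and satisfy
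$$L(A)\subseteq L(S),\qquad L(B)\subseteq L(\bar S).$$

By Lemma 1, $S$ is a $\Delta_1^{sar}$ interpolant.

*Remark 1.* The restriction to length-bounded formulas is necessary. Let two formulas use their quantified lists to simulate the same deterministic counter machine on $\mathit{head}(X)$, one requiring output $0$ and the other output $1$. Equality of configurations is an invariant. For a suitable machine no decidable set separates the two formulas, whereas every $\Delta_1^{sar}$ relation is decidable.

## 4 Impossibility Result

**Theorem 2.** There are two LIA scanners that use only order comparisons and have an LIA invariant, but are not separated by any $\Delta_1^{sar}$ relation over LIA.

The scanners read words of integer pairs. The first pair is $(\mathit{lo},\mathit{hi})$, and each later pair $(p,q)$ denotes a closed interval of integers.

Scanner $B$ guesses $c$ with $\mathit{lo}<c\le\mathit{hi}$ and checks that no interval contains $c$.

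Scanner $A$ has a *front* $a$ and a *buffer* $(b,b')$, all initialized to $\mathit{lo}$. On reading $(p,q)$ it does nothing or makes one of these moves:

- *load*: $(b,b'):=(p,q)$;
- *reset*: $(b,b'):=(a,a)$;
- *advance*: $a:=q$, if $p\le a$;
- *merge*: $a:=b'$, if $b\le a$.

It accepts if $a\ge\mathit{hi}$. After the first letter, the following is an invariant:
$$a<c\le\mathit{hi}\ \wedge\ (c<b\vee b'<c).$$

We need two lemmas. The *order type over* $C\subseteq\mathbb N$ of a tuple records how its entries compare with each other and with the elements of $C$. The first lemma is a finite form of a familiar property of indiscernible sequences (cf. [2]).

**Lemma 2.** For all $k,d$ there is a number $m(k,d)$ with the following property. Let $\theta(y_1,\dots,y_k,r_1,\dots,r_d)$ be an LIA formula, and let $\beta$ be a sufficiently large multiple of a number determined by $\theta$. For each $\tilde r$ there is a set $C$ of size at most $m(k,d)$ such that the truth of $\theta(\beta^{j_1},\dots,\beta^{j_k},\tilde r)$, for $j_i\ge1$, depends only on the order type of $\tilde j$ over $C$.

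*Proof.* Eliminate quantifiers. If $\beta$ is a multiple of all moduli, the congruences do not depend on $\tilde j$. The other atoms have the form $\sum a_iy_i\ge\lambda(\tilde r)$, for finitely many affine forms $\lambda$.

Call $j$ *active* if $\beta^{j-1/2}\le|\lambda(\tilde r)|<\beta^{j+1/2}$ for one of these forms. Any $d+2$ of the forms satisfy a nontrivial linear relation whose coefficients do not depend on $\beta$. For large $\beta$, there are therefore no $d+2$ active indices at pairwise distance at least two, since the largest term of the relation would dominate. So at most $2d+2$ indices are active.

Suppose that no $j_i$ is active, and group equal indices in $\sum a_i\beta^{j_i}$. The sum is zero or is dominated by its highest nonzero term. Its comparison with $\lambda(\tilde r)$ is thus determined by the order type over the active indices.

If some $j_i$ is active, treat $\beta^{j_i}$ as a further parameter and use induction on $k$. This gives $m(0,d)=0$ and $m(k,d)=(2d+2)(1+k\,m(k-1,d+1))$. ∎

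**Lemma 3.** For each $m$ there is $T(m)$ with the following property. Let $U_t\subseteq\{0,\dots,N\}^3$ and $C_t\subseteq\mathbb N$ be sequences such that:

- membership in $U_t$ depends only on the order type over $C_t$;
- if $(a,b,b')\in U_t$, then $U_{t+1}$ contains $(a,b,b')$, $(a,a,a)$ and all $(a,j,j+1)$ with $j<N$; it also contains $(a+1,b,b')$ if $a<N$, and $(b',b,b')$ if $b\le a$.

Suppose that $(a,a,a)\in U_t$, that $a\le z\le N$, and that each of $C_t,\dots,C_{t+T(m)}$ has at most $m$ elements in $(a,z)$. Then $(z,z,z)\in U_{t+T(m)}$.

*Proof.* We use induction on $m$. Put $T(-1)=0$, $T'=T(m-1)+5$ and $T(m)=2+(m+1)T'$. Assume $a<z$. Let $a=\theta_0<\dots<\theta_p=z$ list $a$, $z$ and the elements of $C_{t+1}$ between them, so that $p\le m+1$. We first show the following for $q<p$.

> $(*)$ If $t'\ge t+2$ and $C_{t'}$ misses $(a,\theta_q)$, then $(\theta_{q+1},\theta_{q+1},\theta_{q+1})\in U_{t'+5}$.

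If $\theta_{q+1}-\theta_q\ge3$, load $(\theta_q+1,\theta_q+2)$ in the first step. The buffer can be replaced by $(\theta_q+1,\theta_{q+1}-1)$ without changing the order type over $C_{t+1}$. Otherwise keep the buffer $(a,a)$.

In the second step, advance to $a+1$ if $a<\theta_q$. Then wait until $t'$. If the front lies in $(a,\theta_q)$, it can be replaced by $\theta_q-1$ without changing the order type over $C_{t'}$. With a loaded buffer, advance to $\theta_q+1$, merge, advance and reset. Without one, advance at most three times and reset. This proves $(*)$.

Put $t_q=t+2+qT'$. Let $q<p$ be the largest index such that $C_{t'}$ misses $(a,\theta_q)$ for some $t'\in[t+2,t_q]$. The index $0$ qualifies. By $(*)$, we have $(\theta_{q+1},\theta_{q+1},\theta_{q+1})\in U_{t_q+5}$. If $q+1=p$, we are done. Otherwise every $C_{t'}$ with $t_q+5\le t'\le t_{q+1}$ meets $(a,\theta_{q+1})$, and so has at most $m-1$ elements in $(\theta_{q+1},z)$. The induction hypothesis gives $(z,z,z)\in U_{t_{q+1}}$. ∎

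*Proof of Theorem 2.* Suppose that a separator and its complement are both $\Sigma_1^{sar}$. Take scanners for them as in Lemma 1(2), with at most $d$ integers per state. Put $m=2m(3,d+1)$ and $T=T(m)$, and choose $N>2(2T+1)m+2$.

For a number $\beta$ to be fixed below, let $g_j=\beta^{j+1}$, and let $J_j=(g_{2j},g_{2j+2})$ for $0\le j<N$. A *round* lists the $J_j$ with even $j$ and then those with odd $j$. Let $w$ consist of $(g_0,g_{2N})$ followed by $T$ rounds.

One of the two scanners has an accepting run $r_0,r_1,\dots$ on $w$. Its language is disjoint from $L(Z)$ for some $Z\in\{A,B\}$. Let $V_i$ be the set of states that $Z$ reaches on some word of $i$ pairs on which that scanner can reach $r_i$. Then $V_0$ contains the initial states of $Z$, the sets $V_i$ are closed under the steps of $Z$ on $w$, and the last set contains no final state.

Each $V_i$ is defined from $r_i$ by one of finitely many LIA formulas, and these do not depend on $\beta$. Choose $\beta$ so that Lemma 2 applies to all of them, with $\mathit{hi}$ as an additional parameter. We obtain at most $m/2$ *threshold* indices of the sequence $(g_j)$ at each cut.

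Suppose that $Z=B$. There is an even $j<N-1$ such that none of $2j+1,2j+2,2j+3$ is a threshold at any of the $2T+1$ boundaries of half-rounds. At these boundaries we can switch between $c=g_{2j+1}$ and $c=g_{2j+3}$ within $V_i$. Use $g_{2j+3}$ during the even halves and $g_{2j+1}$ during the odd halves. This reaches a final state, a contradiction.

Suppose that $Z=A$. Let $U_t$ consist of the triples $(a,b,b')$ for which the state with values $g_{2a},g_{2b},g_{2b'}$ and $\mathit{hi}=g_{2N}$ belongs to $V_i$ after $t$ rounds. Let $C_t$ contain $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ for each threshold $j$ at that cut. Lemma 3 gives $(N,N,N)\in U_T$, which is again a final state. ∎

## 5 Construction of Interpolants

### 5.1 Overview

We construct a deterministic program that reads a word and makes one of two claims: "$A$ rejects" or "$B$ rejects". Its claim is always true. The program moves in both directions but visits each cut only a bounded number of times, so an unambiguous scanner can simulate it.

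The program searches backward for a path of $A$. Each state $s$ that it finds restricts $B$: by the invariant, an accepting run of $B$ must pass that cut in a state $t$ with $\neg I(s,t)$. When the search reaches a dead end, the program analyses the explored interval recursively under this restriction, with the direction and the roles of $A$ and $B$ exchanged.

Three things must be bounded.

- *The depth of the recursion.* Nested calls produce states with $I(u_i,v_j)\Leftrightarrow i>j$. An equational relation admits only short sequences of this kind.
- *The number of attempts at one cut.* Many failed attempts can be generalized to a single state with wildcards, which the program then tries instead.
- *The overlap of searches started at different cuts.* An interval on which a search has failed is subsequently treated as a single letter.

### 5.2 Programs

A *program* is a deterministic machine whose head moves over the cuts of an interval. Its control, and a cell at each cut, hold an element of a finite set and a fixed number of integers. A move is a definable function of the control, the current cell and the adjacent letters. Arguments are passed in the control. The initial contents of the cells are called an *annotation*.

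On its intended inputs, a program must halt after a bounded number of visits to each cut. Here and below, *bounded* means bounded by a constant that depends only on the program.

A program can call another program on a marked subinterval, using separate tracks of the cells. The callee stays in that subinterval and makes boundedly many visits to each of its cuts. Copying or erasing a track has a cost of the same kind. Finitely many programs can be combined into one that is selected by a tag in the annotation.

The next lemma is the usual crossing-sequence argument [9].

**Lemma 4.** The words on which a program, started with blank cells, returns a given Boolean value are accepted by an effectively constructible unambiguous scanner.

*Proof.* Assume that the program starts at cut $0$ and halts at the last cut $n$. For each letter, the scanner guesses the bounded sequence of controls with which the head crosses it. Unused slots are set to $0$.

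At each cut, the scanner simulates the cell against the adjacent sequences. Each exit must be the next item on its side, and the following entry is taken from the same side. The simulation must use up the sequences. It must end with an exit to the right or, at cut $n$, by halting with the given value.

The true computation passes these checks if it returns that value. Conversely, suppose that some guesses pass them. By induction on time, the true crossing sequences are prefixes of the guessed ones. The last true exit from a cut $i<n$ is to the right, so an unused item on its left implies an unused item on its right. An unused item at cut $n$ is impossible. Hence the guesses are the true sequences. ∎

### 5.3 Queries and Solvers

Let $I$ be equational. Extend each state by the values of the functions occurring in $I$. Extend its finite component, now called its *colour*, by the truth values of the one-sided formulas. We may then assume that the states of both scanners lie in $K\times\mathbb Z^d$, and that $I(s,t)$ depends only on the two colours and on $\{(i,j)\mid s_i=t_j\}$.

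A *node* is an element of $K\times(\mathbb Z\cup\{*\})^d$. Write $\mathrm{val}(s)$ for the set of integers in $s$. Extend $I$ to all nodes by the same rule, regarding $*$ as different from everything, including $*$. Put
$$N(s)=\{t\mid\neg I(s,t)\}.$$

For a finite set $C\subseteq\mathbb Z$, write $s\equiv_Cs'$ if the colours agree and, for each $i$, either $s_i=s'_i$ or neither belongs to $C$. This equivalence extends componentwise to tuples, and $[s]_C$ denotes a class. Enlarging $C$ refines the classes. We often use the following fact and its symmetric version:
$$\mathrm{val}(t)\subseteq C\ \text{ and }\ s\equiv_Cs'\quad\text{imply}\quad I(s,t)\Leftrightarrow I(s',t).$$

A *region* $P$ is a union of $\equiv_C$-classes for a specified set $C=\mathrm{supp}(P)$. Its *width* is $|C|$. Regions of bounded width can be stored as a list of integers and a finite table. Boolean operations, membership and inclusion are then definable.

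**Definition 3.** A *query* on $[i,j]$ is a tuple of nodes $(x,y,z,t)$ with $I(x,y)$ and $\neg I(z,t)$. An *answer* is one of the following true statements, together with its set $C$:

- an *$A$-answer*: $A$ has no path on $[i,j]$ from $[x]_C$ to $[z]_C$;
- a *$B$-answer*: $B$ has no path on $[i,j]$ from $[y]_C$ to $[t]_C$.

A *$(P,Q)$-solver* for $[i,j]$ is a program, together with an annotation of $[i,j]$, that answers every query with $x\in P$ and $t\in Q$. The program alone is the *type* of the solver.

An interval without letters has a trivial solver, because $x\ne z$ or $y\neq t$. Single letters are handled by the next lemma.

**Lemma 5.** Let $E$ and $E'$ be definable sets of tuples of states, possibly depending on an adjacent letter. Given tuples of nodes $p$ and $p'$, a program can do one of the following:

- find $C$ with $E\cap[p]_C=\emptyset$;
- find $C$ with $E'\cap[p']_C=\emptyset$;
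- confirm that there are $e\in E$ and $e'\in E'$, with the colours of $p$ and $p'$, such that an entry of $e$ equals an entry of $e'$ exactly when the corresponding entries of $p$ and $p'$ are the same integer.

*Proof.* Let $C_0$ be the set of integers in $p$ and $p'$. In LIA, choose $e\in E\cap[p]_{C_0}$ if there is one, and then test $E'\cap[p']_C$ for $C=C_0\cup\mathrm{val}(e)$. Any element $e'$ of this set is as required.

In EQ, let $C$ consist of $C_0$, $0$ and the integers of the letter, and test both intersections. If they contain $e$ and $e'$, a permutation fixing $C$ moves the entries of $e'$ outside $C$ away from those of $e$. ∎

Suppose that $I$ is preserved. Apply Lemma 5 to the steps of $A$ and $B$ on one letter, with $p=(x,z)$ and $p'=(y,t)$. The third outcome would contradict preservation. Thus one program answers all queries on single letters.

We say that $P$ at cut $i$ *leads to* $P'$ at $j\ge i$ if every $A$-path on $[i,j]$ that starts in $P$ ends in $P'$. Dually, $Q$ at $j$ *forces* $Q'$ at $i$ if every $B$-path on $[i,j]$ that ends in $Q$ starts in $Q'$. Both relations are transitive.

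**Searching.** Suppose that a test takes a tuple $w$ of nodes and either accepts it or rejects it with a set $C_w$ of bounded size. To *search*, test the tuples that have $*$ in all coordinates. Whenever $w$ is rejected, also test all tuples obtained by replacing one $*$ in $w$ with an element of $C_w$. Stop at the first acceptance. This takes boundedly many tests.

If nothing is accepted, *the rejected classes $[w]_{C_w}$ cover all tuples*. Indeed, given a tuple $v$, take a tested $w$ obtained from $v$ by replacing as few entries as possible with $*$. If $v\not\equiv_{C_w}w$, one of the replaced entries belongs to $C_w$, contrary to the choice of $w$.

**Lemma 6.** For fixed solver types and widths, there are programs for the following tasks.

1. *(Pull.)* Given a $(P,Q)$-solver for $[i,j]$, a region $R\subseteq P$ and a node $s$ with $Q\subseteq N(s)$, find either
   - a node $c\in R$ such that $Q$ at $j$ forces $N(c)$ at $i$, or
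   - a set $C$ such that $A$ has no path on $[i,j]$ from $R$ to $[s]_C$.
2. *(Join.)* Given a $(P,Q')$-solver for $[i,k]$ and a $(P',Q)$-solver for $[k,j]$, where $P$ leads to $P'$ and $Q$ forces $Q'$, act as a $(P,Q)$-solver for $[i,j]$.

*Proof.* (1) Search over $c$. Reject $c\notin R$ with $\mathrm{supp}(R)$. For $c\in R$, run an inner search over pairs $(y,t)$. If $\neg I(c,y)$ or $t\notin Q$, reject the pair with $\mathrm{val}(c)\cup\mathrm{supp}(Q)$. Otherwise ask the query $(c,y,s,t)$. A $B$-answer rejects the pair with its set. An $A$-answer ends the inner search and rejects $c$ with its set.

If an inner search rejects all tested pairs, the covering property shows that $Q$ forces $N(c)$, and we return $c$. If every tested $c$ is rejected, return the union of the sets used to reject them.

(2) Let $(x,y,z,t)$ be the query. Search over nodes $s$, rejecting those outside $P'$ with $\mathrm{supp}(P')$. For $s\in P'$, search over nodes $r$, rejecting those outside $Q'$ with $\mathrm{supp}(Q')$. If $I(s,r)$, ask $(s,r,z,t)$ on $[k,j]$. Otherwise ask $(x,y,s,r)$ on $[i,k]$. As before, a $B$-answer rejects $r$ and an $A$-answer rejects $s$.

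Let $C$ be the union of all sets obtained and of the supports of $P$ and $Q$. Suppose that an inner search rejects every tested $r$. A $B$-path from $[y]_C$ to $[t]_C$ would pass cut $k$ within $Q'$, hence within a class rejected by a $B$-answer. This is impossible, so $C$ gives a $B$-answer. If instead every tested $s$ is rejected, $C$ gives an $A$-answer by the symmetric argument. ∎

### 5.4 Two Finiteness Lemmas

A *ladder* in $(P,Q)$ is an alternating sequence $u_1,v_1,u_2,v_2,\dots$ with $u_i\in P$, $v_j\in Q$ and
$$I(u_i,v_j)\Leftrightarrow i>j.$$
The *height* of $(P,Q)$ is the largest number of terms in a ladder.

**Lemma 7.** There is a finite bound on all heights.

*Proof.* In a long ladder, label each pair $i<j$ by the colours of $u_i$ and $v_i$, the equalities between $u_i$ and $v_j$, and the equalities between $u_j$ and $v_i$. Ramsey's theorem gives four indices, renamed $1,2,3,4$, all of whose pairs have the same label.

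Fix one coordinate of the $u$'s and one of the $v$'s. If they are equal for $(u_2,v_3)$, they are equal for $(u_1,v_2)$, $(u_1,v_4)$ and $(u_3,v_4)$, and hence for $(u_3,v_2)$. The converse is symmetric. The colours also agree, so $I(u_2,v_3)\Leftrightarrow I(u_3,v_2)$, a contradiction. ∎

The second lemma bounds the number of attempts at a cut. Fix numbers $k,m_0,m_1,\dots$.

**Definition 4.** Let $P$ be a region of width at most $k$. A *history of length $\ell$* in $P$ is a sequence $s_0,C_0,\dots,s_{\ell-1},C_{\ell-1},s_\ell$ with $|C_p|\le m_p$ that satisfies the following conditions, where $R_p=P\setminus\bigcup_{q<p}[s_q]_{C_q}$.

- (H1) $s_p\in R_p$ for all $p$.
- (H2) For $p\ge1$, the node $s_p$ has at least as many stars as every *candidate at $p$*. A candidate at $p$ is a node $w\in R_p$ with $\mathrm{val}(w)\subseteq\bigcup_{q<p}\mathrm{val}(s_q)$ and $\bigcap_{q<p}N(s_q)\subseteq N(w)$.

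**Lemma 8.** There is $H$ such that no history has length $H$. It can be computed if the sequence $(m_p)$ can.

*Proof.* Up to permutations of $\mathbb Z$, there are finitely many pairs of a region and a history of each length, and they can be listed. By König's lemma, it suffices to exclude an infinite history.

In an infinite history the nodes are distinct by (H1). Choose an infinite subsequence of constant colour in which each coordinate is either constant or takes pairwise distinct integer values. Let $w$ keep the colour and the constant coordinates and have $*$ elsewhere. It has more stars than every member of the subsequence.

For any finite $C$, almost all members are $\equiv_C$-equivalent to $w$. Hence $w\in P$. For the same reason $w\notin[s_q]_{C_q}$ for every $q$, since otherwise later members would violate (H1). Thus $w\in R_p$ for all $p$.

Now take $d^2+1$ members. For any node $t$, at most $d^2$ of them have a varying coordinate equal to a coordinate of $t$. One of them, say $s$, therefore satisfies $I(s,t)\Leftrightarrow I(w,t)$. So the intersection of their sets $N(s)$ is contained in $N(w)$. This makes $w$ a candidate at every later index, and the next member violates (H2). ∎

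### 5.5 Solving a Sequence of Blocks

**Definition 5.** A *frame* on an interval is a set of marked cuts that includes both endpoints. We renumber the marked cuts $0,\dots,n$. Each carries regions $P_i$ and $Q_i$, such that $P_i$ leads to $P_{i+1}$ and $Q_{i+1}$ forces $Q_i$. Each *block* $[i,i+1]$ carries a $(P_i,Q_{i+1})$-solver.

**Proposition 1.** For all $h$, $k$ and every solver type $\Pi$, one can construct a program with the following property. Consider any frame whose regions have width at most $k$, whose pairs $(P_i,Q_i)$ have height at most $h$, and whose block solvers have type $\Pi$. With this frame as its annotation, the program is a $(P_0,Q_n)$-solver.

The point is that the program does not depend on $n$.

*Proof.* We use induction on $h$, simultaneously for all $A$, $B$ and $I$. If $h=0$, then $P_0$ is empty and there is nothing to answer. Let $h>0$. From now on, "cut" means a marked cut of the given frame.

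**Use of the induction hypothesis.** Reverse the word, exchange $A$ and $B$, and replace $I$ with $I'(t,s)=\neg I(s,t)$. This turns queries $(x,y,z,t)$ into queries $(t,z,y,x)$, $(P,Q)$-solvers into $(Q,P)$-solvers, and frames into frames.

Suppose that $s\in P_j$ and $Q\subseteq Q_j\cap N(s)$. Prefixing $s$ to an $I'$-ladder in $(Q,P_j)$ gives an $I$-ladder in $(P_j,Q_j)$. So $(Q,P_j)$ has $I'$-height at most $h-1$. The induction hypothesis thus provides the following.

> **(R)** Consider a frame on some of the cuts, with fixed widths and solver types. Suppose that at each of its cuts $j$, the regions are $P_j$ and a subset of $Q_j\cap N(s)$ for some $s\in P_j$. Then a fixed program is a solver for the whole of this frame.

**Anchors.** Let $(x,y,z,t)$ be the query to be answered, and put $X=\{s\in P_0\mid I(s,y)\}$. A set $C$ *kills* $s$ at cut $j$ if $A$ has no path on $[0,j]$ from $X$ to $[s]_C$.

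An *anchor* $(e,j,s,Q)$ consists of:

- cuts with $e<j$, or $e=j=0$;
- a node $s\in P_j$ and a region $Q\subseteq Q_j\cap N(s)$;
- a $(P_e,Q)$-solver for $[e,j]$.

The *kind* of an anchor is its solver type together with a bound on the width of $Q$. The interval $[e,j]$ is the part that will be treated as a single letter.

We will define numbers $m_\ell$ and solver types $\Pi_\ell$, starting with $\Pi_0=\Pi$. An anchor *of level $\ell$* has solver type $\Pi_\ell$ and comes with a history $s_0,C_0,\dots,s_\ell$ in $P_j$ such that
$$s=s_\ell,\qquad Q=Q_j\cap\bigcap_{p\le\ell}N(s_p),\qquad C_p\text{ kills }s_p\text{ at }j\ \text{ for all }p<\ell.$$
All anchors of level $\ell$ have the same kind.

**Specification.** For each $\ell$ and each kind, we construct a program $\mathit{Explore}_\ell$. On an anchor $(e,j,s,Q)$ of that kind, it has one of three outcomes.

- *Won.* It returns a node $c$ with $I(c,y)$ such that $Q$ at $j$ forces $N(c)$ at $0$.
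- *Dead.* It returns a set $C$ that kills $s$ at $j$, a cut $e'\le e$, and a $(P_{e'},Q)$-solver for $[e',j]$.
- *Next.* It returns an anchor $(e',j',s',Q')$ of level $\ell$ with $j'\le e<j$ such that $Q$ at $j$ forces $Q'$ at $j'$. It also returns a $(P_{j'},Q)$-solver for $[j',j]$.

The program stays within $[e',j]$, where $e'=0$ in the first outcome. The returned solvers have types fixed by $\ell$ and the kind. Cuts and annotations are returned on the tape.

Once $\mathit{Explore}_\ell$ has been constructed, consider its outcome *Dead* on anchors of level $\ell$. Let $m_\ell$ bound the size of the returned set, and let $\Pi_{\ell+1}$ be the type of the returned solver. These data define the anchors of level $\ell+1$, so the definitions are not circular.

**The program $\mathit{Explore}_0$.** If $j=0$, return *Won* with $s$ when $I(s,y)$, and otherwise *Dead* with $\mathrm{val}(y)$.

If $j>0$, apply Pull to $[e,j]$, $P_e$ and $s$. If it returns a set $C$, then $C$ kills $s$, because every path from $X$ passes through $P_e$. Return *Dead* with $e'=e$ and the anchor's own solver. If it returns a node $c$, return *Next* with that same solver and the anchor
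$$(\max(e-1,0),\ e,\ c,\ Q_e\cap N(c)).$$
This anchor uses the block solver of the frame, or the trivial solver if $e=0$. We include the trivial solver in the type $\Pi$.

**The program $\mathit{Explore}_{\ell+1}$.** Let $\sigma_0$ be the given anchor. Call $\mathit{Explore}_\ell$ on $\sigma_0$, and then on each anchor that it returns, until the outcome is not *Next*. This yields anchors
$$\sigma_p=(e_p,j_p,u_p,Q^p),\qquad 0\le p\le r.$$
The cuts $j_p$ strictly decrease, and $\sigma_1,\dots,\sigma_r$ have level $\ell$. Keep the regions $Q^p$ and the solvers for $[j_{p+1},j_p]$ on the tape.

If the last outcome is *Won*, return it. It remains valid because forcing is transitive. If the last outcome is *Dead* and $r=0$, return it as well.

Otherwise $r\ge1$. Let $s_0,C_0,\dots,s_\ell$ be the history of $\sigma_r$. The last call returned a set $C_\ell$ of size at most $m_\ell$ that kills $s_\ell$ at $j_r$. It also returned a cut $e'\le e_r$ and a $(P_{e'},Q^r)$-solver $\mathcal D$ for $[e',j_r]$, of type $\Pi_{\ell+1}$.

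The cuts $j_r<\dots<j_0$, with the regions $(P_{j_p},Q^p)$ and the stored solvers, form a frame. By (R), we have a $(P_{j_r},Q^0)$-solver $\mathcal E$ for $[j_r,j_0]$. Apply Pull to $\mathcal E$, the node $u_0$ and the region
$$R=P_{j_r}\setminus\bigcup_{p\le\ell}[s_p]_{C_p}.$$

*Case 1: Pull returns a set $C$.* Every $A$-path from $X$ passes cut $j_r$ within $R$, so $C$ kills $u_0$ at $j_0$. Return *Dead* with $C$, $e'$ and the Join of $\mathcal D$ and $\mathcal E$.

*Case 2: Pull returns a node $c\in R$.* Among $c$ and the boundedly many candidates at $\ell+1$, choose a node $s_{\ell+1}$ with the most stars. This extends the history to length $\ell+1$.

The region $Q^0$ forces both $N(c)$ and $Q^r$ at $j_r$, and $Q^r\subseteq N(w)$ for every candidate $w$. Hence $Q^0$ forces $Q^r\cap N(s_{\ell+1})$. Return *Next* with the solver $\mathcal E$ and the anchor
$$(e',\ j_r,\ s_{\ell+1},\ Q^r\cap N(s_{\ell+1})),$$
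whose own solver is $\mathcal D$. This anchor has level $\ell+1$, and $j_r\le j_1\le e_0$.

**Bounded visits.** The loop makes an unbounded number of calls, so we must bound their overlap. For $p<r$, call $p$ stays within $[e_{p+1},j_p]$. If call $p+3$ takes place, then
$$j_{p+3}<j_{p+2}\le e_{p+1},$$
so this call and all later ones stay strictly to the left of call $p$. Each position is therefore involved in at most three calls. The head can reach the next anchor within the interval of the call just completed. The work after the loop consists of boundedly many calls and sweeps within $[e',j_0]$. Thus $\mathit{Explore}_{\ell+1}$ is a program and meets its specification.

**Answering the query.** If $z\notin P_n$, then $\mathrm{supp}(P_0)\cup\mathrm{supp}(P_n)$ gives an $A$-answer. Otherwise take $H$ from Lemma 8, and run $\mathit{Explore}_H$ on the anchor
$$(\max(n-1,0),\ n,\ z,\ Q_n\cap N(z)).$$
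There is no anchor of level $H$, so the outcome is *Won* or *Dead*.

Suppose that it is *Dead* with set $C$. Put $C'=C\cup\mathrm{supp}(P_0)\cup\mathrm{val}(y)$. Then $[x]_{C'}\subseteq X$, so $C'$ gives an $A$-answer.

Suppose that it is *Won* with node $c$. Put $C'=\mathrm{supp}(Q_n)\cup\mathrm{val}(z)\cup\mathrm{val}(c)$. Then $[t]_{C'}\subseteq Q_n\cap N(z)$, while $[y]_{C'}$ is disjoint from $N(c)$. So $C'$ gives a $B$-answer. ∎

### 5.6 Correctness of Interpolation

**Corollary 1.** If $I$ is equational and preserved, one can construct a program that answers every query on every word, without annotation.

*Proof.* Mark every cut and let every region contain all nodes. Lemma 5 solves the blocks, and Lemma 7 bounds the height. Apply Proposition 1. ∎

*Proof of Theorem 1.* Surround the input with markers $\vdash$ and $\dashv$. Give each scanner new states $\iota$ and $\phi$, with steps on $\vdash$ from $\iota$ to the initial states and steps on $\dashv$ from the final states to $\phi$. Let $I(\iota,\iota)$ be true, and let $I$ be false on all other pairs involving a new state. Since $I$ was an invariant, the extended relation is preserved.

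Ask the query $(\iota,\iota,\phi,\phi)$ on $\vdash w\dashv$. A word in $L(A)$ must receive a $B$-answer, and a word in $L(B)$ must receive an $A$-answer. By Lemma 4, the words receiving $B$-answers and those receiving $A$-answers are accepted by unambiguous scanners $S$ and $\bar S$. Their steps on the markers are absorbed into $\mathit{Init}$ and $\mathit{Fin}$. ∎

## 6 Applications

### 6.1 Computing Negations

An *equational unambiguity proof* for a scanner $A$ is a pair of equational relations $I_1,I_2$ between states of two copies of $A$ such that:

- both relations are preserved;
- $I_1$ holds on all pairs of initial states;
- $I_2$ fails on all pairs of final states;
- $I_1(s,t)\wedge s\ne t$ implies $I_2(s,t)$.

These conditions are again CHCs over integers. In Example 1 we can take the stated invariant for $I_1$, and $\sigma=\sigma'\wedge u\ne u'$ for $I_2$.

**Theorem 3.** From a scanner $A$ over LIA or EQ and an equational unambiguity proof, one can compute a scanner over the same theory for the complement of $L(A)$. In particular, the list relation accepted by $A$ is effectively $\Delta_1^{sar}$.

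*Proof.* Extend the states as in Section 5.3 by all data occurring on either side of $I_1$ or $I_2$. We construct a program that, given a word and a cut $c$, returns at most one node. This node must equal the state at $c$ of the accepting run, if there is one.

Say that a set $C$ *eliminates* a node $s$ if no accepting run passes $c$ within $[s]_C$. Let $s$ and $s'$ be nodes that are not one and the same star-free node. We claim that a program can eliminate one of them.

Apply Lemma 5 to $s$ and $s'$, with $E=E'$ the set of all states. The first two outcomes eliminate a node. In the third, the witnessing states are distinct and have the same colours and cross-equalities as $s$ and $s'$. Therefore $I_1(s,s')$ implies $I_2(s,s')$. Now use Corollary 1, adding the relevant marker as in the proof of Theorem 1:

- if $\neg I_1(s,s')$, ask the $I_1$-query $(\iota,\iota,s,s')$ on the prefix up to $c$;
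- otherwise ask the $I_2$-query $(s,s',\phi,\phi)$ on the suffix from $c$.

Either answer eliminates $s$ or $s'$, which proves the claim.

Next, search over all nodes. A node $s$ containing a star is eliminated using the pair $(s,s)$, and is rejected with the resulting set. A star-free node $s$ is recorded and rejected with $\mathrm{val}(s)$, for which its class is $\{s\}$. By the covering property, the state of the accepting run at $c$ is among the boundedly many recorded nodes. Eliminate these pairwise until at most one remains, and call it $\kappa(c)$.

The word is accepted if and only if all $\kappa(c)$ exist and form an accepting run. A failure of this condition concerns one cut or two adjacent cuts, so a program can confirm it when its position is marked. The required scanner guesses the mark and simulates this program by Lemma 4. ∎

### 6.2 Register Automata

A *register automaton over equality data* reads letters consisting of a finite label and a data value. It has finitely many control states and registers, and a register is empty or holds a data value. A transition is a Boolean combination of equalities and emptiness tests on the old registers, the input value and the new registers. *Guessing* means that the new register contents need not have occurred in the input [10].

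Take the nonzero integers as data values, and let $0$ denote an empty register. These automata are then exactly the EQ scanners on such words. The convention that registers start empty makes no difference: the choice of an initial state can be merged into the first transition, and this preserves unambiguity.

**Theorem 4.** The following hold effectively for register automata with guessing over equality data.

1. Any two disjoint languages of nondeterministic automata are separated by a language that is unambiguous and has an unambiguous complement.
2. Unambiguous automata are closed under complement.

*Proof.* (1) Let $I$ be the set of pairs of states reachable on a common word. It is the union of an increasing chain of EQ-definable sets. There are only finitely many such sets, so $I$ is definable and computable. It is equational, and disjointness makes it an invariant. Apply Theorem 1.

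(2) Let $A$ be unambiguous. Let $I_1$ contain the pairs of states reachable on a common word, and let $I_2$ contain the pairs from which no common word is accepted. Both are computable as in (1), and both are preserved. Two distinct states related by $I_1$ but not by $I_2$ would give two accepting runs on one word. So $(I_1,I_2)$ is an equational unambiguity proof.

By Theorem 3, a nondeterministic automaton accepts the complement of $L(A)$. Apply (1) to $L(A)$ and its complement. The only separator is $L(A)$ itself, so the complement is unambiguous. ∎

## 7 Related Work

SARs, the classes $\Sigma_1^{sar}$ and $\Delta_1^{sar}$, and the reduction to integer CHCs are due to Shimoda et al. [17]. Katsura et al. [11] find models of CHCs over data structures by synthesizing catamorphisms from templates. Their method addresses recursive systems and is implemented. Ours addresses binary interpolation and guarantees success once an equational invariant is given. Rümmer [15] surveys the connection between interpolation and recursion-free CHCs.

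The closest result on register automata is that of Klin, Lasota and Toruńczyk [12]. They show that a language is deterministic if it and its complement are accepted by automata *without* guessing. Theorem 4 allows guessing and requires only disjointness. Containment and equivalence of unambiguous register automata have been decided by methods that avoid complementation [14,3,4].

For two communicating parties, Aho, Ullman and Yannakakis [1] turn nondeterministic protocols for a function and its complement into a deterministic protocol. Our Join operation is in this spirit. Repeating it would increase the cost with the length of the word, and Proposition 1 removes this dependence. Already for finite automata, unambiguous separators can require superpolynomially many states [8].

Several ingredients are classical. Ladders are Shelah's order property [16], Lemma 8 uses a sunflower argument in the sense of Erdős and Rado [7], and our programs are a data version of Hennie machines [9].

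## 8 Conclusion

For length-bounded SAR formulas over linear integer arithmetic, an equational proof of disjointness yields a $\Delta_1^{sar}$ interpolant, and an equational proof of unambiguity yields a definition of the negation. The first statement fails for invariants with inequalities. Over equality data, the construction proves Colcombet's separation and complementation conjectures.

Two questions remain. Our size bounds pass through Lemma 8 and are of no practical use, so the true cost of interpolation is open. We also do not know under which conditions the interpolants can be made inductive, which is what a solver for recursive CHCs over lists would need.
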